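# The Price of Composition: Gaussian Differential Privacy Beyond Multi-Step Noise Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that adaptive composition does not exhaust Gaussian Differential Privacy (GDP), and we determine how much it can lose. Our lower bound covers every adaptive sequence of pure DP mechanisms and Gaussian mechanisms of any dimension, even with separate accounting for each pair of inputs. We instantiate it on selecting the largest of $N$ values with bounded $L_p$ sensitivity. For each fixed $2<p<\infty$, the best such composition has error $\Theta(\log N)$, while a new two-step mechanism attains the optimal GDP error $\Theta(\sqrt{\log N})$. Simulating an $N$-output GDP mechanism by composition therefore costs a factor of order $\sqrt{\log N}$ in the worst case, and this factor always suffices. On datasets with add/remove neighbours and standard accounting, the cost remains unbounded.

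## 1 Introduction

Private learning algorithms are usually assembled from a few parts. The designer adds Gaussian noise to a query, or calls a pure DP routine such as the exponential mechanism, and chooses the next step from the result. Concentrated DP and GDP were developed to analyze such sequences (Dwork and Rothblum, 2016; Bun and Steinke, 2016; Dong et al., 2022).

Are these parts enough? Steinke (2025) asked whether Gaussian noise addition can replace the exponential mechanism. Leeman and Manurangsi (2026) showed that for selection it can, up to a power of $\log\log N$. We study the general form of the question, which we have not seen posed or answered in print:

> Is every GDP mechanism, up to a constant factor in privacy and a small error in distribution, an adaptive composition of Gaussian and pure DP mechanisms?

The difficulty is that each step may be an arbitrary nonlinear, high-dimensional function of the input and of earlier outputs.

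We answer in the negative by **reversing the key idea of Adaptive Randomized Smoothing (ARS)** (Lyu et al., 2024). ARS spends its privacy budget through an adaptively chosen mask on the input coordinates, and pays for the norm of that mask. We show that every composition implicitly pays for such a mask, and that the mask bounds how strongly the output can favour any one coordinate (§2.2).

We apply this to private selection, where it gives a quadratic gap in error (§2.3). The mechanism on the other side of the gap also follows ARS: a noisy first look determines which coordinates matter to a sharper second look. These results give the exact order of the price of composition (§2.4). We then extend the negative answer to fixed neighbourhoods and to ordinary datasets (§3).

## 2 Theory for the Limits of Composition via Masks

We review the background (§2.1), extract a mask from any composition (§2.2), prove the two bounds for selection (§2.3), and derive the main result (§2.4).

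### 2.1 Related Work: Gaussian Differential Privacy, Composition, and Selection

**Gaussian Differential Privacy** (Dong et al., 2022) bounds the power of tests. A test is a $[0,1]$-valued function $\phi$ of a mechanism's output. Let $\Phi$ be the standard normal CDF. A mechanism $\mathcal M$ on a metric space is $\mu$-GDP if, for all tests and inputs,

$$\mathbb E\,\phi(\mathcal M(x'))\le\Phi\big(\Phi^{-1}(\mathbb E\,\phi(\mathcal M(x)))+\mu\, d(x,x')\big).\tag{1}$$

When $d$ counts added and removed records, group privacy makes this the usual definition. When $d$ is an $L_p$ distance, it is the guarantee at all radii used in certified robustness (Lécuyer et al., 2019; Lyu et al., 2024). Since $\mu$-GDP implies $\mu^2/2$-zero-concentrated DP, our separations also apply to that notion.

**Adaptive Composition** adds the squares of the steps' privacy parameters. Individual accounting refines this by charging each record only for the steps that depend on it (Feldman and Zrnic, 2021; Smith and Thakurta, 2022; Koskela et al., 2023). ARS uses composition to certify a step that releases $w\odot x$ with Gaussian noise, where the mask $w$ is computed from an earlier noisy release. Against $L_\infty$ perturbations, the sensitivity of this step is $\|w\|_2$.

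**Private Selection** takes values $x\in\mathbb R^N$, with $N\ge2$, and returns an index $Y$. Its error is $\sup_x\mathbb E[\max_yx_y-x_Y]$. The exponential mechanism has error $O(\log N)$ (McSherry and Talwar, 2007). Scalar Gaussian steps achieve $O(\log^{3/2}N)$ (Steinke, 2025), improved to $O(\log N(\log\log N)^{11})$ by Leeman and Manurangsi (2026). Asi et al. (2026) prove lower bounds when data can be accessed only through noisy aggregation. We allow nonlinear queries and arbitrary pure DP steps.

**Score Arguments** relate accuracy to the gradient of a log-likelihood by integration by parts. They underlie fingerprinting bounds for selection (Steinke and Ullman, 2017) and score attacks (Cai et al., 2023). Those bounds hold for all private mechanisms. We use the same identity, but bound the score by a property that compositions have and general GDP mechanisms lack.

### 2.2 Masks from Adaptive Composition

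A **protocol** draws a public random seed and runs a fixed finite number of steps. Given the seed and earlier outputs, it chooses step $s$ to be one of two kinds.

- A *Gaussian step* releases $m_s=\theta_s(x)+W_s$, with $W_s\sim\mathcal N(0,\mathbb I)$ of any finite dimension. Its cost is $c_s(x,x')=\|\theta_s(x)-\theta_s(x')\|_2$.
- A *pure step* releases $m_s$ with density $e^{\ell_s(x,\cdot)}$ relative to a measure that does not depend on $x$. Its cost is $c_s(x,x')=\sup_m|\ell_s(x,m)-\ell_s(x',m)|$.

The output is a function of the transcript $\tau$, which includes the seed. All maps are measurable. The protocol has **budget** $\mu$ if, along every transcript,

$$\sum_s c_s(x,x')^2\le\mu^2d(x,x')^2\qquad\text{for all }x,x'.\tag{2}$$

This allows parallel composition and individual accounting. *Standard accounting* is the special case where each step declares a number $\mu_s$ with $c_s\le\mu_sd$, and $\sum_s\mu_s^2\le\mu^2$.

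Run a protocol on $X\sim\mathcal N(0,\sigma^2\mathbb I_N)$, and let $L(\tau\mid x)$ be the likelihood of its transcript. Its **score** is

$$S=\nabla_x\ln L(\tau\mid X)=\sum_s\xi_s .$$

Here $\xi_s=D\theta_s(X)^\top W_s$ for a Gaussian step, and $\xi_s=\nabla_x\ell_s(X,m_s)$ for a pure step. By (2) the steps are Lipschitz in $x$, so these derivatives exist almost surely by Rademacher's and Fubini's theorems.

Given $X$ and the seed, the $\xi_s$ are martingale differences. For pure steps, this follows by differentiating $\int e^{\ell_s}=1$ under the integral.

Define the protocol's **mask** $w\in\mathbb R^N$ by

$$w_y^2=\sum_sv_{s,y}^2,\qquad v_{s,y}=\begin{cases}\|\partial_y\theta_s(X)\|_2&\text{for a Gaussian step,}\\ |\xi_{s,y}|&\text{for a pure step.}\end{cases}$$

For a single ARS step with unit noise, this is exactly the ARS mask.

**Proposition 2.1 (Every protocol pays for a mask).** *Let $2<p<\infty$ and $q=2p/(p-2)$. A protocol with budget $\mu$ for the $L_p$ distance satisfies $\|w\|_q\le\mu$ almost surely, and*

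$$\mathbb E\|S\|_\infty\le(q-1)\mu .$$

*Proof.* Apply (2) to $X$ and $X+h\Delta$, and let $h\to0$. Almost surely, for every $\Delta$,

$$\sum_{s\text{ Gaussian}}\|D\theta_s(X)\Delta\|_2^2+\sum_{s\text{ pure}}\langle\xi_s,\Delta\rangle^2\le\mu^2\|\Delta\|_p^2 .$$

Averaging over independent sign changes of the coordinates of $\Delta$ gives $\sum_yw_y^2\Delta_y^2\le\mu^2\|\Delta\|_p^2$. The choice $\Delta_y=w_y^{2/(p-2)}$ yields $\|w\|_q\le\mu$.

Burkholder's inequality (Burkholder, 1988) states that for $q\ge2$, real martingale differences $d_t$ satisfy

$$\mathbb E\Big|\sum_td_t\Big|^q\le(q-1)^q\,\mathbb E\Big(\sum_td_t^2\Big)^{q/2}.$$

*Refine* the martingale by writing each $W_s$ as a sum of $n$ independent $\mathcal N(0,\mathbb I/n)$ vectors, revealed one at a time. The squared increments of $S_y$ within a Gaussian step then sum to $v_{s,y}^2\chi_n^2/n$. Since $v_{s,y}\le\mu$, this converges to $v_{s,y}^2$ in every moment. Letting $n\to\infty$ gives $\mathbb E|S_y|^q\le(q-1)^q\,\mathbb E w_y^q$. Summing over $y$,

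$$\mathbb E\|S\|_\infty\le\big(\mathbb E\|S\|_q^q\big)^{1/q}\le(q-1)\mu.\qquad\square$$

The score in turn bounds the value that a protocol can select.

**Proposition 2.2 (Selected value from the score).** *For any protocol with finite budget for a norm on $\mathbb R^N$, and output $Y\in[N]$,*

$$\mathbb EX_Y\le\sigma^2\,\mathbb E\|S\|_\infty,\qquad\mathbb E|X_Y|\le2\sigma+\sigma^2\,\mathbb E\|S\|_\infty .$$

*Proof.* Let $\psi$ be bounded and Lipschitz, and let $\varphi_\sigma$ be the density of $X$. The function $\psi(x_y)L(\tau\mid x)\varphi_\sigma(x)$ is locally Lipschitz in $x$. Both it and its $x_y$-derivative are integrable in $(x,\tau)$, because $\mathbb E|S_y|<\infty$. For almost every $\tau$, the derivative therefore integrates to zero over $x$.

Integrating over transcripts with output $y$, and summing over $y$, gives

$$\mathbb E[X_Y\psi(X_Y)]=\sigma^2\,\mathbb E[\psi'(X_Y)+\psi(X_Y)S_Y].$$

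Take $\psi=1$ for the first claim. For the second, let $\psi(u)$ be $u/\sigma$ clipped to $[-1,1]$, so that $u\psi(u)\ge|u|-\sigma$ and $\sigma^2\psi'\le\sigma$. $\square$

### 2.3 Selection against $L_p$-Bounded Changes

The exponential mechanism $\mathbb P(Y=y)\propto e^{\mu x_y/2}$ is a single pure step with budget $\mu$ and error at most $2\ln N/\mu$. No protocol improves on its order.

**Theorem 2.3 (Selection by composition).** *For $2<p<\infty$, every protocol with budget $\mu$ for the $L_p$ distance has selection error at least*

$$\frac{p-2}{16(p+2)}\cdot\frac{\ln N}{\mu}.$$

*Proof.* We use the standard bound $\mathbb E\max_yX_y\ge\frac\sigma2\sqrt{\ln N}$ (see Kamath, 2015). By Propositions 2.1 and 2.2, the error averaged over $X$ is at least

$$\tfrac\sigma2\sqrt{\ln N}-\sigma^2(q-1)\mu .$$

Set $\sigma=\sqrt{\ln N}/(4(q-1)\mu)$, and note that $q-1=(p+2)/(p-2)$. $\square$

General GDP mechanisms do quadratically better.

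**Proposition 2.4 (Two-step selection).** *For $\sigma>0$, define*

$$\mathcal M_1:\quad m_1=\max_yx_y+\sigma z,\qquad z\sim\mathcal N(0,1),$$

$$\mathcal M_2:\quad\mathbb P(Y=y\mid m_1)=P_y\propto\exp\Big(-\frac{(m_1-x_y)^2}{2\sigma^2}\Big).$$

*For every $2\le p<\infty$, releasing $(m_1,Y)$ is $(10\sqrt p/\sigma)$-GDP for the $L_p$ distance. The selection error is at most $\sigma\sqrt{1+2\ln N}$.*

*Proof.* By scaling, assume $\sigma=1$. Put $u_y=m_1-x_y$. The best candidate contributes $e^{-z^2/2}$ to the normalizing constant of $P$, so

$$u_y^2\le z^2+2\ln(1/P_y).\tag{3}$$

The entropy of $P$ is at most $\ln N$, so $\mathbb Eu_Y^2\le1+2\ln N$. The error at $x$ is $\mathbb E[u_Y-z]=\mathbb Eu_Y$, which proves the accuracy claim.

For privacy, move the input along a line with direction $\Delta$, where $\|\Delta\|_p=1$. The maximum is piecewise linear along this line, with slope $g\in[-1,1]$. Away from its breakpoints, the log-density of $(m_1,Y)$ has derivative

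$$\zeta=gz+u_Y\Delta_Y-\mathbb E[u_Y\Delta_Y\mid m_1].$$

Let $H=|\Delta_Y|\sqrt{2\ln(1/P_Y)}$. By (3),

$$|\zeta|\le3|z|+H+\mathbb E[H\mid m_1].$$

We next show that $H$ is subgaussian, uniformly in $N$. With $\delta_y=2\Delta_y^2/p\le1$,

$$\mathbb E[e^{H^2/p}\mid m_1]=\sum_yP_y^{1-\delta_y}.$$

If $\delta_y=0$ or $P_y\ge e^{-1/\delta_y}$, the term is at most $eP_y$. Otherwise, the inequality $e^{-1/t}\le t/e$ bounds it by

$$e^{1-1/\delta_y}=e\big(e^{-1/\Delta_y^2}\big)^{p/2}\le e(\Delta_y^2/e)^{p/2}\le|\Delta_y|^p.$$

Hence $\mathbb Ee^{H^2/p}\le e+1<4$. By Jensen's inequality, the same bound holds with $\mathbb E[H\mid m_1]$ in place of $H$.

Let $I=\Phi'\circ\Phi^{-1}$, and let $\phi$ be a test with mean $a\le1/2$. Lemma A.1 gives

$$\mathbb E[\phi|\zeta|]\le\big(6+3\sqrt{3p}\big)I(a)\le10\sqrt p\,I(a).$$

The criterion at the end of Appendix A concludes the proof. $\square$

**Corollary 2.5 (Quadratic gap).** *Fix $2<p<\infty$. As $N\to\infty$, the optimal selection error is $\Theta(\sqrt{\log N}/\mu)$ among $\mu$-GDP mechanisms, and $\Theta(\log N/\mu)$ among protocols with budget $\mu$.*

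*Proof.* Only the lower bound for GDP remains. Some index $y$ has probability at most $1/N$ on input $0$. Put $\alpha=-\Phi^{-1}(1/N)/\mu$. By (1), this index has probability at most $1/2$ on input $\alpha e_y$, so the error is at least $\alpha/2$. $\square$

**Important remarks.**

**1.** As in ARS, the second step must be steered by a *noisy* first look. Take $\sigma=1$, one value at $0$, and all others at $-\sqrt{2\ln(N-1)}$. If $m_1$ were the exact maximum, raising the top value by $1/\sqrt{\ln N}$ would change its selection probability by a constant.

**2.** The mechanism escapes Theorem 2.3 because $\mathcal M_2$ is not charged as a pure step. Its score at the selected coordinate can have order $\sqrt{\log N}$. By (3), this typically happens at an unlikely index, and a perturbation fixed in advance is rarely large there. A protocol must also pay for the perturbation aimed at its realized mask.

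**3.** Suppose each user votes for at most $M\ge8$ candidates. Taking $p=\ln M$ bounds the $L_p$ sensitivity by $e$. Proposition 2.4 then gives error $O(\sqrt{\log M\log N}/\mu)$ under ordinary user-level GDP.

### 2.4 The Price of Composition

A protocol **$\delta$-simulates** a mechanism if their output laws are within total variation distance $\delta$ on every input.

**Theorem 2.6 (Main result: the price of composition).**

1. *Let $0<\delta<1$. On any metric space, every $\mu$-GDP mechanism with $N\ge2$ outputs is $\delta$-simulated by a protocol with budget $\mu\sqrt{2\ln(N/\delta)}$.*
2. *For all sufficiently large $N$ and all $\mu>0$, there is a $\mu$-GDP mechanism on $(\mathbb R^N,L_4)$ with $N$ outputs such that every protocol that $0.9$-simulates it has budget at least $10^{-4}\mu\sqrt{\ln N}$.*

*Proof.* Part 1 uses the standard device of mixing with a uniform output. Let $P_x$ be the output law, put $b=\delta/N$, and define $\tilde P_x(y)=(1-\delta)P_x(y)+b$.

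By (1), either $P_x(y)$ is constant in $x$, or $t=\Phi^{-1}(P_x(y))$ is a finite $\mu$-Lipschitz function of $x$. Writing $a=\Phi(t)$,

$$\frac{d}{dt}\ln\big((1-\delta)\Phi(t)+b\big)\le\frac{I(a)}{a+b}\le\sqrt{2\ln(1/b)}.$$

The last step applies Lemma A.1(a) at $a$ when $a\ge b$. When $a<b\le1/2$, it uses $I(a)\le I(b)$ and applies the lemma at $b$. Thus $\tilde P$ is one pure step with the stated budget.

For part 2, take the output $Y$ of Proposition 2.4 with $\sigma=1$. It is $20$-GDP for $L_4$. Let $k=\ln N$, and run it on $X\sim\mathcal N(0,16\,\mathbb I_N)$. With probability tending to one,

$$\max_yX_y\ge4\sqrt k,\qquad|z|\le\tfrac12\sqrt k,\qquad u_Y^2\le z^2+4k.$$

The last event fails with probability at most $Ne^{-2k}$, by (3). On these events, $X_Y=\max_yX_y+z-u_Y\ge\sqrt k$.

The output $Y'$ of a $0.9$-simulating protocol therefore has $X_{Y'}\ge\sqrt k$ with probability at least $0.1-o(1)$. If its budget is $\nu$, Propositions 2.1 and 2.2 with $q=4$ give $\mathbb E|X_{Y'}|\le8+48\nu$. Markov's inequality forces $\nu\ge\sqrt k/500$ for large $N$. Rescaling the input by $\mu/20$ finishes the proof. $\square$

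## 3 Composition for Fixed Neighbourhoods and Datasets

Section 2 constrains each step at all radii and lets it read only the vector of values. We now relax both choices.

**Fixed neighbourhoods:** Privacy analyses often bound sensitivity at a single radius, which permits discontinuous queries. Randomized smoothing of the queries removes this difference when the budget is small.

**Proposition 3.1 (Smoothing a protocol).** *Let $p\ge2$. Suppose a protocol on $\mathbb R^N$ satisfies only $\sum_sc_s(x,x')^2\le\mu^2$ whenever $\|x-x'\|_p\le1$. Then it is $\mu N^2$-simulated by a protocol with budget $4\mu$.*

*Proof.* See Appendix B.1. $\square$

For $\mu\le N^{-3}$, part 2 of Theorem 2.6 thus holds for these protocols too, with $0.8$ in place of $0.9$ and a constant four times smaller.

**Datasets:** A protocol that reads individual records may treat different records differently. No constant factor suffices even then.

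**Theorem 3.2 (Unbounded price on datasets).** *There is a universal $c>0$ with the following property. For infinitely many $N$, there is a finite record universe on which, for every sufficiently small $\mu>0$, some mechanism with $N$ outputs satisfies:*

- *it is $\mu$-GDP for add/remove neighbours;*
- *every protocol with standard accounting that $\frac12$-simulates it has budget at least $c\mu\sqrt{\ln\ln N}$.*

*Proof.* See Appendix B.2. *Sketch:* we use $J\asymp\log\log N$ kinds of records, with increasingly sparse and large contributions. One GDP mechanism handles all kinds at once. A protocol can concentrate its mask at only one sparsity at a time, and loses a factor $\sqrt J$. $\square$

## 4 Discussion

**Limitations:** The tight $\sqrt{\log N}$ lower bound concerns $L_p$ neighbourhoods. On datasets we prove only $\sqrt{\log\log N}$, for small $\mu$ and standard accounting, and the exact price there remains open. Our protocols include subsampled pure mechanisms, but not amplified accounting for subsampled or shuffled Gaussian steps. The constants are not optimized, so our guarantee for two-step selection beats the exponential mechanism only for very large $N$.

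**Implications:** Any framework that certifies privacy by adding the squared costs of Gaussian and pure steps misses the optimal rate for $L_p$ selection, whatever queries it supports. Proposition 2.4 supplies a primitive that such a framework cannot derive. Because that primitive is GDP, it can be used as a step in further compositions, including multi-step robustness certificates.

To conclude: the masks that ARS uses to build adaptive mechanisms are present in every adaptive composition. They show that GDP contains more than compositions, by a worst-case factor of order exactly $\sqrt{\log N}$.

## A GDP from Subgaussian Scores

Releasing a noisy maximum before selecting also appears in the large margin mechanism of Chaudhuri et al. (2014). Our analysis of Proposition 2.4 treats the two releases jointly, through the following facts about $I=\Phi'\circ\Phi^{-1}$.

**Lemma A.1.**

*(a) For $0<a<1$, $I(a)\le a\sqrt{2\ln(1/a)}$. For $a\le1/2$, also $a\sqrt{\ln(1/a)}\le\frac32I(a)$.*

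*Now let $\phi\in[0,1]$ be a random variable with mean $a\in(0,1/2]$.*

*(b) If $z\sim\mathcal N(0,1)$, then $\mathbb E[\phi|z|]\le2I(a)$.*

*(c) If $\mathbb Ee^{H^2/\kappa^2}\le B$, then $\mathbb E[\phi|H|]\le\frac32\kappa\sqrt{\log_2(2B)}\,I(a)$.*

*Proof.* Let $t=\Phi^{-1}(1-a)$ and $h(t)=I(a)/a=\mathbb E[z\mid z>t]$.

For (a), Jensen's inequality gives $ae^{h^2}\le\mathbb Ee^{hz}=e^{h^2/2}$, which is the first bound. The function $h$ is increasing, is at least $t$, and is the derivative of $\ln(1/a)$ in $t$. Also $h(0)^2=2/\pi$. For $t\ge0$, it follows that $\ln(1/a)\le\ln2+th\le\frac94h^2$.

For (b), $\mathbb E[\phi z_+]$ is maximized by $\phi=\mathbf 1\{z>t\}$, where it equals $I(a)$. The negative part is symmetric.

For (c), Jensen's inequality under the measure $\phi\,d\mathbb P/a$ gives $\mathbb E[\phi|H|]\le\kappa a\sqrt{\ln(B/a)}$. Since $\ln(B/a)\le\log_2(2B)\ln(1/a)$, part (a) applies. $\square$

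**Criterion.** Suppose a mechanism has a positive density whose logarithm has derivative $\zeta$ along a unit-speed line. The mean $a$ of a test then satisfies

$$(\Phi^{-1}\circ a)'=\mathbb E[\phi\zeta]/I(a).$$

Assume $\mathbb E[\phi|\zeta|]\le\mu I(a)$ whenever $a\le1/2$, except at finitely many points of the line. Replacing $\phi$ by $1-\phi$ handles $a>1/2$, so $\Phi^{-1}\circ a$ is $\mu$-Lipschitz on the line. This is (1). For the $L_1$ distance, it suffices to check lines parallel to the axes.

## B Proofs

We use one comparison twice. Suppose we change each $\theta_s$ by at most $e_s$ in Euclidean norm, and each $\ell_s$ by at most $e_s$ in supremum norm before renormalizing. The KL divergence from the old step to the new one is at most $e_s^2/2$; for pure steps this is Hoeffding's lemma. By the chain rule and Pinsker's inequality,

$$\sum_se_s^2\le e_*^2\text{ on every transcript}\quad\Longrightarrow\quad\mathrm{TV}\le e_*/2.\tag{4}$$

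Renormalizing a pure step at most doubles its cost.

### B.1 Proof of Proposition 3.1

Fix a transcript, and let $\Theta(x)$ list its functions $\theta_s(x)$ and $\ell_s(x,\cdot)$. Measure differences of such lists by the square root of the sum of squared step norms. The hypothesis gives $\|\Theta(x)-\Theta(x')\|\le\mu(1+\|x-x'\|_p)$.

Define $\tilde\Theta(x)=\mathbb E\,\Theta(x+\varrho Z)$, with $Z\sim\mathcal N(0,\mathbb I_N)$ and $\varrho=N^{3/2}$. This acts on each step separately, so after renormalization it defines a protocol. Since $\|Z\|_p\le\|Z\|_2$,

$$\|\tilde\Theta(x)-\Theta(x)\|\le\mu(1+\varrho\sqrt N)=\mu(1+N^2).$$

By (4), the total variation distance is at most $\mu N^2$.

Let $\|\Delta\|_p=1$, so that $\|\Delta\|_2^2\le N$. Differentiating the Gaussian kernel gives

$$\partial_\Delta^2\tilde\Theta(x)=\varrho^{-2}\,\mathbb E\big[(\Theta(x+\varrho Z)-\Theta(x))(\langle Z,\Delta\rangle^2-\|\Delta\|_2^2)\big].$$

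By Cauchy–Schwarz, its norm is at most $\sqrt2\,\mu(1+N^2)N/\varrho^2\le2\mu$. Averaging also preserves the bound $\|\tilde\Theta(x+\Delta)-\tilde\Theta(x)\|\le\mu$. Taylor's formula then gives $\|\partial_\Delta\tilde\Theta(x)\|\le2\mu$. After renormalization, the budget is at most $4\mu$. $\square$

### B.2 Proof of Theorem 3.2

**The mechanism.** Let $J$ be large and $N=2^{4^J}$. For $j\in[J]$, put $\lambda_j=2^j$ and $\beta_j=2^{-4^j}$. A record is a pair $(j,z)$, where $z\in\{0,\pm1\}^N$ has exactly $\beta_jN$ nonzero entries. Call the universe $\mathcal Z$.

For $D\in\mathbb R^{\mathcal Z}$, define $VD=\sum_{j,z}D_{j,z}\lambda_jz$ and

$$\mathbb P(\mathcal M(D)=y)\propto e^{\gamma((VD)_y)},\qquad\gamma(u)=100\min\{1,(u-10)_+\}.$$

Every output has probability at most $e^{100}/N$. Along the axis $(j,z)$, the derivative of the log-density is bounded in absolute value by $H+\mathbb EH$, where $H=100\lambda_j\mathbf 1\{z_Y\ne0\}$. Moreover,

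$$\mathbb Ee^{H^2/(2\cdot100^2)}\le1+e^{100}\beta_je^{\lambda_j^2/2}\le1+e^{100}.$$

By Appendix A, $\mathcal M$ is $C_0$-GDP for $L_1$, with $C_0$ universal. On datasets $D\in\mathbb N^{\mathcal Z}$, we use $\mathcal M(\eta D)$ with $\eta=\mu/C_0$. Suppose a protocol with standard accounting and budget $K\eta$ $\frac12$-simulates it. We show that $K\ge\sqrt J/30$, and may assume $K\le\sqrt J$.

**Extension to real inputs.** Extend the protocol to $\mathbb Z^{\mathcal Z}$ by replacing $D_{j,z}$ with $(D_{j,z}-D_{j,-z})_+$. This map is $1$-Lipschitz in $L_1$ and preserves $VD$. Interpolate each $\theta_s$ and $\ell_s$ multilinearly on the unit cells, renormalize, and evaluate at $D/\eta$. The result is a protocol on $\mathbb R^{\mathcal Z}$ whose step constants satisfy $\sum_s\mu_s^2\le4K^2$.

By (4), its law at $D$ is within $|\mathcal Z|K\eta/2$ of the original law at $\lfloor D/\eta\rfloor$. Likewise, $\mathcal M(D)$ is within $C_0|\mathcal Z|\eta$ of $\mathcal M(\eta\lfloor D/\eta\rfloor)$. For small $\eta$, the new protocol thus $0.6$-simulates $\mathcal M$.

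**The score must be large.** Let $\nu_j$ be uniform on the vectors of kind $j$, so that $\mathbb E_{\nu_j}zz^\top=\beta_j\mathbb I$. Define

$$(Rx)_{j,z}=\frac{\nu_j(z)\langle z,x\rangle}{J\lambda_j\beta_j},\qquad\text{so that }VRx=x.$$

Run both procedures on $RX$, with $X\sim\mathcal N(0,\mathbb I_N)$. Given $X$, the mechanism $\mathcal M$ returns a value below $10$ with probability at most $Ne^{-100}/\#\{y:X_y\ge11\}$. This ratio converges to $e^{-100}/\Phi(-11)<e^{-35}$.

For large $J$, the protocol therefore has $X_Y\ge10$ with probability at least $0.3$. Proposition 2.2, applied to the protocol as a function of $x$, gives

$$\mathbb E\|S\|_\infty\ge1.\tag{5}$$

**The mask of one step.** Almost surely, $RX/\eta$ lies in the interior of a cell. Let $a_{j,z}$ be the partial derivative of $\theta_s$, or of $\ell_s(\cdot,m_s)$, in $D_{j,z}$. Then $\|a_{j,z}\|_2\le\mu_s$. For steps with $\mu_s>0$, the chain rule gives

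$$v_{s,y}\le\frac{\mu_s}J\sum_jb_y^j,\qquad b_y^j=\frac{\|\mathbb E_{\nu_j}[z_ya_{j,z}]\|_2}{\mu_s\lambda_j\beta_j}.$$

Since $\mathbb E_{\nu_j}|z_y|=\beta_j$, we have $b_y^j\le1/\lambda_j$. The functions $z_y/\sqrt{\beta_j}$ are orthonormal, so Bessel's inequality gives $\sum_y(b_y^j)^2\le1/(\lambda_j^2\beta_j)$.

From now on, use $2N$ coordinates: replace each $\xi_s$ by $(\xi_s,-\xi_s)$, and duplicate $v_s$ and $b^j$. Then $\|S\|_\infty=\max_iS_i$.

Let $\Lambda(u)=u\ln(e/u)$. On $[0,1]$ it is increasing, concave, and at most $2\sqrt u$. For a probability vector $\pi$, write $\|v\|_\pi^2=\sum_i\Lambda(\pi_i)v_i^2$. We claim that

$$\|v_s\|_\pi\le5\mu_s/J\qquad\text{for every }\pi.\tag{6}$$

Split each $b^j$ into two parts.

- On coordinates with $\pi_i\ge\beta_j^4$, we have $\ln(e/\pi_i)\le4\lambda_j^2$. The geometric sum of $1/\lambda_j$ over these $j$ is at most $4/\sqrt{\ln(e/\pi_i)}$. The sum of these parts thus has norm at most $4$.
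- On the other coordinates, $\Lambda(\pi_i)\le2\beta_j^2$. This part of $b^j$ has norm at most $2\sqrt{\beta_j}/\lambda_j$, and these norms sum to less than $1$.

This proves (6).

**The score is small.** We use a convex potential of a posterior distribution, as in Lattimore and Szepesvári (2019). Refine each Gaussian step into $n$ parts as in Proposition 2.1, and index the resulting increments by $t$. Let $\pi_t$ be the conditional law of $\arg\max_iS_i$ given $X$, the seed, and everything revealed up to time $t$. Put $d_t=\pi_t-\pi_{t-1}$. Since the $\xi_t$ are martingale differences,

$$\mathbb E\|S\|_\infty=\sum_t\mathbb E\langle d_t,\xi_t\rangle\le\sqrt{A_1A_2},$$

where, by Cauchy–Schwarz and with $0/0=0$,

$$A_1=\sum_{t,i}\mathbb E\frac{d_{t,i}^2}{\Lambda(\pi_{t-1,i})+\Lambda(\pi_{t,i})},\qquad A_2=\sum_t\mathbb E\big[\|\xi_t\|_{\pi_{t-1}}^2+\|\xi_t\|_{\pi_t}^2\big].$$

To bound $A_1$, let $\omega(u)=-\int_0^u\ln\ln(e/v)\,dv$. Then $\omega''=1/\Lambda$, so

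$$\omega(v)-\omega(u)-\omega'(u)(v-u)\ge\frac{(v-u)^2}{2(\Lambda(u)+\Lambda(v))}.$$

Convexity and Jensen's inequality give

$$0\ge\sum_i\omega(\pi_i)\ge2N\,\omega\big(\tfrac1{2N}\big)\ge-\ln(2+\ln 2N)\ge-2J.$$

As $\pi_t$ is a martingale, the linear terms vanish in expectation and the rest telescopes. Hence $A_1\le4J$.

To bound $A_2$, note that (6) gives $\sum_t\mathbb E\|\xi_t\|_{\pi_{t-1}}^2\le100K^2/J^2$. For a pure step, (6) bounds $\|\xi_t\|_{\pi_t}$ in the same way, because it holds for every $\pi$.

For Gaussian increments, use $|\Lambda(u)-\Lambda(v)|\le2\sqrt{|u-v|}$ and Hölder's inequality. Replacing $\pi_{t-1}$ by $\pi_t$ changes their total by at most

$$2\Big(\sum_{t,i}\mathbb Ed_{t,i}^2\Big)^{1/4}\Big(\sum_{t\text{ Gaussian},\,i}\mathbb E|\xi_{t,i}|^{8/3}\Big)^{3/4}.$$

The first sum is at most $1$. For the fixed protocol, the second is $O(n^{-1/3})$. Thus $A_2\le200K^2/J^2+o(1)$ as $n\to\infty$, and

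$$\mathbb E\|S\|_\infty\le\sqrt{800}\,K/\sqrt J .$$

With (5), this gives $K\ge\sqrt J/30$. Since $J=\log_4\log_2N$ and the original budget is $K\mu/C_0$, the theorem follows. $\square$
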